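# On the Limits of Network Complexity Estimation: Covering Numbers Larger than the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covering number of a graphon, for the neighborhood distance, measures the complexity of a random graph. Its plug-in estimator never exceeds the number $n$ of nodes. If the latent distances were observed, the birthday paradox would give access to covering numbers up to $n^2$. We determine how far one can go from the graph alone.

Consider graphons made of equally weighted clusters of diameter $\eta$ and separation $\Delta$, with $n^{-1/4}\le\Delta\to0$. Up to a factor $n^{o(1)}$, the largest covering number that can be estimated is $\min(n\Delta^2/\eta^2,\,n^2\Delta^4)$. For fixed $\Delta$, the limit is $n^{2-o(1)}$ when $\eta=0$, but only $n^{1+\Theta(\Delta^2)}$ for small fixed $\eta>0$. The lower bounds rely on a branching construction that imitates the collisions of the sample. The upper bounds are achieved in polynomial time.

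**Keywords:** graphon, neighborhood distance, covering number, number of communities, minimax lower bound.

## 1. Introduction

A network is often a small sample from a population containing many types of individuals. One may then wish to count the types, including those absent from the sample. Issartel (2019) proposed the covering number of the latent space as an identifiable measure of this complexity, and estimated it by covering the observed nodes. That work gives lower bounds for the latent distances and for the Minkowski dimension, but none for the covering number itself. We ask how large a covering number can be measured with $n$ nodes.

### 1.1 Modeling assumption

A graphon $(\Omega,\mu,W)$ is a probability space together with a symmetric measurable function $W:\Omega^2\to[0,1]$. The nodes receive unobserved i.i.d. attributes $\omega_1,\dots,\omega_n\sim\mu$. Given these, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables of means $W(\omega_i,\omega_j)$. The neighborhood distance is
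$$r_W(\omega,\omega')=\|W(\omega,\cdot)-W(\omega',\cdot)\|_{L^2(\mu)}.$$

For $0\le\eta<\Delta$, let $\mathcal C(k,\eta,\Delta)$ be the class of graphons whose latent space splits into $k$ measurable *clusters* of mass $1/k$, with $r_W\le\eta$ inside each cluster and $r_W\ge\Delta$ between clusters. Their covering number equals $k$ at every radius in $(\eta,\Delta)$. The case $\eta=0$ is a stochastic block model (SBM) with $k$ equally likely communities.

We say that $\alpha>1$ is *reachable* if some estimator satisfies $\hat k/k\to1$ in probability, uniformly over $n\log n\le k\le n^\alpha$ and over $\mathcal C(k,\eta,\Delta)$. The radii are known and may depend on $n$. Let $\alpha^*$ be the supremum of the reachable exponents, with $\alpha^*=1$ if there are none.

A plug-in estimator reaches no $\alpha>1$, however accurate its estimated distances are. If the distances $r_W(\omega_i,\omega_j)$ were observed, counting the close pairs would reach every $\alpha<2$.

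### 1.2 Contribution

Our main result gives the exact exponent at vanishing radii.

**Theorem 1.** *Let $\Delta\to0$, with $\Delta=n^{-\kappa+o(1)}$ and $\eta/\Delta=n^{-\sigma+o(1)}$, where $0\le\kappa\le1/4$ and $0\le\sigma\le\infty$. The value $\sigma=\infty$ includes $\eta=0$. Then*
$$\alpha^*=\min(1+2\sigma,\ 2-4\kappa).$$

When the two radii are comparable, no method improves polynomially on the range of the plug-in estimator. When they are far apart, their squared ratio is the possible gain, until the noise level $n^2\Delta^4$ is met.

At fixed radii, the exponent depends on the value of the separation.

**Theorem 2.** *Fix $\Delta$ such that $J<1/(2\Delta^2)<J+1$ for an integer $J\ge1$. If $\eta=0$, then $\alpha^*=2$. For every small enough fixed $\eta>0$,*
$$1+\frac1{2J-1}\ \le\ \alpha^*\ \le\ 1+\frac1J .$$

For clusters of small positive diameter, the birthday exponent $2$ is thus attained when $\Delta>1/2$, whereas $\alpha^*\le3/2$ when $\Delta<1/2$. For small $\Delta$, the gain $\alpha^*-1$ is of order $\Delta^2$. Exact block models therefore behave very differently from their perturbations.

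### 1.3 Connection with the literature

#### 1.3.1 Latent distances and number of communities

The neighborhood distance comes from graph limit theory (Lovász, 2012). Issartel (2019), building on Zhang, Levina and Zhu (2017), estimates it with a bias governed by nearest neighbors. He observes that common neighbors do not reveal the norm of a slice $W(\omega_i,\cdot)$, and derives a lower bound from a pair of exceptional nodes. This ambiguity is the starting point of our construction.

Later methods for distance recovery include those of Li, Kluger and Landa (2025) and Fefferman, Marty and Ren (2025). Huang, Jiradilok and Mossel (2026) obtain an accuracy finer than the sample spacing, for geometric graphs on manifolds. These methods use sampled points near the nodes of interest. In our regime, almost every node is at distance at least $\Delta$ from all the others.

Estimators of the number of communities (Wang and Bickel, 2017; Jin et al., 2020) concern communities containing many nodes. So does recent work on recovery with many communities (Chin et al., 2025; Carpentier, Giraud and Verzelen, 2025). We know of no earlier threshold for counting when $k\gg n$.

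#### 1.3.2 Support size estimation

With observed labels, our problem is that of estimating a support size. If the masses are only known to be at least $1/K$, an accuracy $cK$ requires of order $K/\log K$ observations (Valiant and Valiant, 2011; Wu and Yang, 2019). We assume equal masses to remove this obstacle, so that the difficulty comes from the graph.

Poissonization and moment matching are borrowed from this literature, in particular from Raskhodnikova et al. (2009). There, moments are matched by varying the masses. Here the masses are fixed and we vary the geometry. The comparison of pairs with triples in Section 3.2 is in the spirit of Chao (1984) and Batu and Canonne (2017).

**Outline of the paper.** Section 2 describes the role of collisions. Section 3 gives the estimators and the lower bound, and deduces Theorems 1 and 2. Section 4 treats testing and Section 5 lists open questions. The remaining proofs are in the appendix.

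**Notation.** We write $[n]=\{1,\dots,n\}$, and $a\lesssim b$ for $a=O(b)$. Constants may depend on parameters declared fixed. "W.h.p." means with probability tending to one. This and the symbols $O_P,o_P$ are uniform over the classes considered. We always take $n$ large enough.

## 2. Model

### 2.1 Setting

For a graphon in $\mathcal C(k,\eta,\Delta)$ and $\eta<\epsilon<\Delta$, the covering number $N^{(c)}_\Omega(\epsilon)$ and the packing number $N^{(p)}_\Omega(\epsilon)$ both equal $k$. The correlation integral $\mathbb P(r_W(\omega_1,\omega_2)<\epsilon)$, suggested as another index by Issartel (2019), equals $1/k$. Our results apply to all three.

Purification replaces $\Omega$ by the support in $L^2(\mu)$ of the law of $W(\omega,\cdot)$. It preserves the class $\mathcal C(k,\eta,\Delta)$, so we need not assume that graphons are pure.

### 2.2 Twins and false twins

Two nodes are *twins* if they lie in the same cluster. There are about $n^2/(2k)$ pairs of twins, and counting them would determine $k$.

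The difficulty is to recognize them. Two nodes with the same slice $f$ have a proportion $\|f\|^2$ of common neighbors. So do two distant nodes with slices $f+g$ and $f+g'$, when $f,g,g'$ are orthogonal. We informally call the latter *false twins*.

## 3. Estimation of the covering number

### 3.1 Twins as witnesses

Take disjoint sets $V_1,V_2$ of $m=\lfloor n/2\rfloor$ nodes. For pairs $p=\{i,j\}\subset V_1$ and $q=\{l,l'\}\subset V_2$, put
$$\Phi(p,q)=(A_{il}-A_{jl})(A_{il'}-A_{jl'}).$$
Suppose first that $\eta=0$. If $p$ is a pair of twins, then $\Phi(p,q)$ is centered for every $q$. If $q$ is a random pair of twins, then $\Phi(p,q)$ has mean $r_W^2(\omega_i,\omega_j)$. The twins of $V_2$ thus expose the false twins of $V_1$. We do not know which pairs they are, so we impose a constraint for every $q$.

Given an upper bound $K$ on $k$, set
$$\varphi=\frac{K\eta^2}{n\Delta^2}+\frac{K\log n}{n^2\Delta^4},\qquad \tau=\varphi^{1/3}\Delta^2,\qquad \nu_0=\binom m2\Big/K .$$
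Let $\hat\nu$ be the maximum of $|x|=\sum_px_p$ over nonnegative vectors $(x_p)$ and $(z_l)_{l\in V_2}$ such that
$$\sum_{p\ni i}x_p\le1\quad\text{for all } i\in V_1,\tag{1}$$
$$\sum_{l}z_l\le\tau\nu_0|x|,\tag{2}$$
$$\sum_px_p\,\Phi(p,\{l,l'\})\le\tau|x|+z_l+z_{l'}\quad\text{for all pairs }\{l,l'\}\subset V_2.\tag{3}$$
This is a linear program of polynomial size. The variables $z_l$ absorb the variation inside clusters. We define $\hat k=\binom m2/\hat\nu$.

**Theorem 3.** *If $\varphi\to0$, then $\hat k/k\to1$ in probability, uniformly over $n\log n\le k\le K$ and over $\mathcal C(k,\eta,\Delta)$.*

The proof is in Appendix A.1.

### 3.2 A capture–recapture estimator

At fixed $\eta>0$, Theorem 3 gives nothing beyond $n$. We use instead the fact that a pair of false twins contains a slice of large norm, which can be repeated only a bounded number of times.

Fix $\Delta$ and an integer $J\ge1$ with $2(J+1)\Delta^2>1$, and set
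$$t_j=\frac j{J+1},\qquad \zeta=\frac{2\Delta^2-t_1}4,\qquad\rho=n^{-2/(2J-1)},\qquad D=\lceil\log n\rceil .$$
Take disjoint sets $V_1,V_2,V_3$ of $m=\lfloor n/3\rfloor$ nodes. Let $\Gamma(t)$ be the graph joining distinct $i,i'\in V_1\cup V_2$ when
$$\hat g(i,i'):=\frac1m\sum_{l\in V_3}(2A_{il}-1)(2A_{i'l}-1)\ge t .$$

1. Let $S_1=V_1$ and $S_{J+1}=\emptyset$. For $2\le j\le J$, compute a maximum matching of $\Gamma(t_j)$ restricted to $V_1$, and let $S_j$ contain the smaller endpoint of each of its edges.
2. Let $\hat\jmath$ be the smallest $j$ such that $|S_{j+1}|\le\rho|S_j|$, and put $S=S_{\hat\jmath}$.
3. Let $R$ be the largest number of nodes of $S$ that can each be assigned to a $\Gamma(t_{\hat\jmath}-2\zeta)$-neighbor in $V_2$, no node of $V_2$ being used more than $D$ times. This is a maximum flow problem.
4. Return $\tilde k=m|S|/R$.

**Theorem 4.** *If $\eta\le\zeta/5$, then $\tilde k/k\to1$ in probability, uniformly over $n\log n\le k\le n^{1+1/(2J-1)}/\log^2n$ and over $\mathcal C(k,\eta,\Delta)$.*

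The proof is in Appendix A.2.

### 3.3 Lower bound

**Theorem 5.** *Fix $\gamma\in(0,1)$ and an integer $J\ge1$, and let $K'\ge K\ge n^{1+1/J+\gamma}$. Assume one of the following conditions:*

- *(a) $2J\Delta^2\le1-\gamma$, and either $J=1$ or $K\eta^2\ge n^{1+\gamma}\Delta^2$;*
- *(b) $\Delta\to0$ and $K\ge n^{2+\gamma}\Delta^4$.*

*Then there are two random graphons with these properties. They belong w.h.p. to $\mathcal C(k,\eta,\Delta)$ and $\mathcal C(k',\eta,\Delta)$ respectively, where $k/K\to1$ and $k'/K'\to1$ in probability. The total variation distance between the two resulting laws of $A$ tends to zero. Under (b), both graphons are SBMs.*

The proof is in Appendix B. Its idea is the following. To imitate $K$ clusters with $2K$ clusters, one must supply about $n^2/K$ pairs of false twins. It suffices to gather a fraction about $n/K$ of the clusters into groups of mass slightly below $1/n$. These clusters have twins of their own, which are hidden by a second level of groups, and so on. After $J$ levels, about $n(n/K)^J\ll1$ pairs remain unexplained.

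Conditions (a) and (b) neutralize the witnesses of Section 3.1. Under (a), the variation inside clusters makes them uninformative. Under (b), there are too few of them.

**Proof of Theorems 1 and 2.** Whenever Theorem 5 applies with $K=n^\alpha/4$ and $K'=n^\alpha/2$, the exponent $\alpha$ is not reachable, since a consistent estimator would distinguish the two laws.

In Theorem 1, take $J$ large and $\gamma$ small. Then (a) applies if $\alpha>1+2\sigma$, and (b) applies if $\alpha>2-4\kappa$. Below both values, Theorem 3 applies with $K=n^\alpha$.

In Theorem 2 with $\eta>0$, condition (a) applies for $\alpha>1+1/J$, and Theorem 4 gives the other inequality. For $\eta=0$, use Theorem 3 and condition (a) with $J=1$. ∎

## 4. Testing the complexity

The test of Issartel (2019) for the hypothesis $N^{(p)}_\Omega(\epsilon)\le K$ has a small type I error for every graphon. Its power guarantee requires $K+1$ small, well-separated balls, each of mass larger than $1/n$. For no test can this mass be lowered polynomially.

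**Corollary 6.** *Fix $\gamma\in(0,1)$ and then a small enough $\Delta>0$. Let $K=n^{1+\gamma}$. Consider the null hypothesis $N^{(p)}_\Omega(\Delta/2)\le K$ and the alternative $\bigcup_{2K\le k\le4K}\mathcal C(k,\Delta^3,\Delta)$. For every test, the worst-case type I and type II errors sum to at least $1-o(1)$.*

**Proof.** Apply Theorem 5(a) to $K/2$ and $3K$, with $\gamma/3$ in place of $\gamma$ and $J>3/\gamma$. ∎

## 5. Discussion

### 5.1 On the exponents

For $J\ge2$, Theorem 2 determines $\alpha^*-1$ within a factor smaller than $2$. We do not know its exact value. The subpolynomial factors in Theorem 1 are also left open.

### 5.2 On the assumptions

Equal masses and known radii strengthen the lower bounds, which extend to every larger class. They are restrictions for the upper bounds. It would be interesting to adapt to unknown radii, and to treat sparse graphs.

## Appendix A. Proofs of the upper bounds

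We use two standard facts. Hoeffding's inequality remains valid for sampling without replacement (Hoeffding, 1963). When balls are thrown independently into cells, nondecreasing functions of the occupancies of two distinct cells have nonpositive covariance (Dubhashi and Ranjan, 1998).

### A.1 Proof of Theorem 3

Put $\nu=\binom m2/k\ge\nu_0$. The definition of $\varphi$ gives
$$\nu_0\tau^2\gtrsim\varphi^{-1/3}\log n,\qquad n\eta^2\lesssim\varphi\,\nu_0\Delta^2.\tag{4}$$
In particular $\nu\to\infty$.

The number of twin pairs in $V_1$ is a sum of pairwise independent indicators with mean $\nu$, so it equals $(1+o_P(1))\nu$. The expected number of triples of twins is at most $\nu m/k=o(\nu)$. For $s=1,2$, let $T_s$ be the set of twin pairs of $V_s$ whose cluster contains no other node of $V_s$. These pairs are disjoint, and $|T_s|=(1+o_P(1))\nu$.

For $p=\{i,j\}$ with $i<j$, write $f_p=W(\omega_i,\cdot)-W(\omega_j,\cdot)$.

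*Lower bound on $\hat\nu$.* Let $x$ be the indicator of $T_1$ and $z_l=\frac12\sum_{p\in T_1}f_p(\omega_l)^2$. Then (1) holds.

Given the attributes of $V_1$, the mean of $\sum_lz_l$ is at most $m\eta^2|T_1|/2$. By Markov's inequality and (4), constraint (2) fails with probability $O(\varphi^{2/3})$.

Given all attributes, the variables $\Phi(p,\{l,l'\})$, $p\in T_1$, are independent and lie in $[-1,1]$. Their means $f_p(\omega_l)f_p(\omega_{l'})$ sum to at most $z_l+z_{l'}$. Hence (3) fails with conditional probability at most $n^2e^{-|T_1|\tau^2/2}$, which is $o_P(1)$ by (4). Thus $\hat\nu\ge|T_1|$ w.h.p.

*Upper bound on $\hat\nu$.* Let $P$ be the orthogonal projection of $L^2(\mu)$ onto functions constant on clusters. Condition on the attributes of $V_1$ and on the partition of $V_2$ into classes of twins. The clusters of the pairs of $T_2$ form a uniform sample without replacement. Given these clusters, the variables $\Phi(p,q)$, $q\in T_2$, are independent, and each has mean equal to the value of $(Pf_p)^2$ on the cluster of $q$.

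Two applications of Hoeffding's inequality, with (4) and a union bound, show that w.h.p.
$$\frac1{|T_2|}\sum_{q\in T_2}\Phi(p,q)\ge\|Pf_p\|^2-\tau\qquad\text{for all }p.$$
Average (3) over $T_2$ and use (2). W.h.p., every feasible $x$ satisfies
$$\sum_px_p\|Pf_p\|^2\le\tau|x|\Big(2+\frac{\nu_0}{|T_2|}\Big)\le4\tau|x|.\tag{5}$$

Let $e(\omega)=\|W(\omega,\cdot)-PW(\omega,\cdot)\|^2$. Choose a uniform cluster and draw $\omega',\omega''$ independently in it. The symmetry of $W$ gives
$$\int e\,d\mu=\tfrac12\,\mathbb E\,r_W^2(\omega',\omega'')\le\eta^2/2.$$
If $p=\{i,j\}$ is not a twin pair, then $\Delta^2\le\|Pf_p\|^2+2e(\omega_i)+2e(\omega_j)$. By (1), (4) and (5), the total $x$-weight of such pairs is at most
$$4\varphi^{1/3}|x|+\frac2{\Delta^2}\sum_{i\in V_1}e(\omega_i)=4\varphi^{1/3}|x|+O_P(\varphi\nu).$$
Each twin pair has weight at most $1$. Therefore $\hat\nu\le(1+o_P(1))\nu$. ∎

### A.2 Proof of Theorem 4

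Put $\lambda=m/k$, so that $\lambda\to0$ and $\lambda\gtrsim\rho^{1/2}\log^2n$.

*Step 1: heights.* Choose a point $\omega_c$ in each cluster $c$. Let $y_c=2W(\omega_c,\cdot)-1$, and call $h_c=\|y_c\|^2\le1$ the *height* of $c$ and of its nodes. For $c\ne c'$ we have $\|y_c-y_{c'}\|\ge2\Delta$, so
$$\langle y_c,y_{c'}\rangle\le\max(h_c,h_{c'})-t_1-4\zeta.\tag{6}$$
Replacing two attributes by the representatives of their clusters changes such an inner product by at most $4\eta\le4\zeta/5$. By Hoeffding's inequality, w.h.p.
$$|\hat g(i,i')-\langle y_c,y_{c'}\rangle|\le\zeta$$
for all $i\neq i'$, where $c,c'$ are their (possibly equal) clusters.

Call a node or a cluster *$j$-high* if its height is at least $t_j+\zeta$. Let $H_j$ count the $j$-high nodes of $V_1\cup V_2$, so that $H_{J+1}=0$. On the above event:

- (i) every edge of $\Gamma(t_j-2\zeta)$ between non-twins has a $(j+1)$-high endpoint, by (6);
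- (ii) $j$-high twins are adjacent in $\Gamma(t_j)$;
- (iii) twins of height at least $t_j-\zeta$ are adjacent in $\Gamma(t_j-2\zeta)$.

Moreover, w.h.p. at most $H_{j+1}$ nodes of $S_j$ have height below $t_j-\zeta$. For $j\ge2$, such a node is matched with a non-twin, and (i) applies. For $j=1$, suppose $q$ clusters have height below $t_1$. By (6), the squared norm of the sum of their vectors is at most $q-4\zeta q(q-1)$. So $q=O(1)$, and w.h.p. these clusters contain no node.

*Step 2: recaptures.* W.h.p. no cluster contains more than $D$ nodes, since $n(n/k)^{D-1}\to0$. Let $R^\circ$ count the nodes of $S$ that have a twin in $V_2$. Assigning nodes to their twins gives $R\ge R^\circ-H_{\hat\jmath+1}$, by Step 1. By (i), any assignment uses at most $DH_{\hat\jmath+1}$ pairs of non-twins. Hence
$$|R-R^\circ|\le DH_{\hat\jmath+1}.\tag{7}$$

We have $|S|\ge m\rho^{\hat\jmath-1}$, and therefore $\lambda|S|\gtrsim n\rho^{J-1/2}\log^2n=\log^2n$. Condition on the attributes and edges within $V_1\cup V_3$, which determine $S$. Then $R^\circ$ has mean $(1+o(1))\lambda|S|$. Its variance is at most $D\lambda|S|$ when no cluster has more than $D$ nodes in $V_1$. Thus $R^\circ=(1+o_P(1))\lambda|S|$.

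*Step 3: high nodes are rare.* Fix $2\le j\le J$, and let $q$ be the number of $j$-high clusters. Then $H_j=O_P(q\lambda)$.

The number of these clusters with at least two nodes in $V_1$ has mean $(1+o(1))q\lambda^2/2$, and variance at most its mean. By (ii), it is at most $|S_j|$. Chebyshev's inequality gives $q\lambda^2\le4|S_j|+\log n$ w.h.p., so
$$H_j=O_P\big((|S_j|+\log n)/\lambda\big).$$

If $\hat\jmath=J$, the right side of (7) is zero. Otherwise $|S_{\hat\jmath+1}|\le\rho|S|$ and $\rho|S|\ge m\rho^{J-1}\ge\log n$. The right side of (7) is then $O_P(D\rho|S|/\lambda)=o_P(\lambda|S|)$. In both cases $R=(1+o_P(1))\lambda|S|$, which is the claim. ∎

## Appendix B. Proof of Theorem 5: the lower bound

We build a random tree whose leaves will be the clusters, and then turn it into a graphon in two ways. Set
$$L=\lceil5/\gamma\rceil,\qquad\theta=n^{-\gamma/2},\qquad\bar\lambda=\frac{2n}K,\qquad\psi=\frac{\bar\lambda}\theta\le2n^{-1/J-\gamma/2}.$$
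The construction has a parameter $\lambda=2n/K''\le\bar\lambda\le\theta$. The two random graphons correspond to $K''=K$ and $K''=K'$. Constants depend only on $J$ and $\gamma$.

### B.1 The random tree

For $u\in[L+1]$, let $c_u=(-1)^{u-1}\binom{L+1}u$. Finite differences give
$$\sum_uc_uf(u)=f(0)\quad\text{for every polynomial $f$ of degree at most }L.\tag{8}$$
By invertibility of a Vandermonde matrix, there are reals $q_{r,x}$ such that $\sum_{x\in[L]}q_{r,x}x^l=1_{l=r}$ for all $r,l\in[L]$. For a *type* $t=(x,u,v)\in[L]\times[L+1]^2$, put
$$\beta_t=c_uc_v\sum_{r=2}^L\lambda^{r-1}\theta^{-r}q_{r,x}.$$
For a suitable constant $C_0$, we have $|\beta_t|\le\beta:=C_0\bar\lambda/\theta^2$. Note that $\beta$ does not depend on $\lambda$, and that $\beta\theta=C_0\psi$.

The tree consists of a root, *groups* and *leaves*. The root has weight $2n$ and parameters $(u,v)=(1,1)$. A group of type $(x,u,v)$ has weight $x\theta$ and parameters $(u,v)$. A root or group at depth $j$, with weight $w$ and parameters $(u,v)$, has independent Poisson numbers of children:

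- leaves, with mean $w/\lambda$;
- if $j<J-1$, groups of each type $t'$, with mean $w(u\beta-\beta_{t'})\ge0$.

The edges to these children have *length* $v$. A childless group does not count as a leaf. Leaves have depth at most $J$, and those of depth at least $2$ are called *deep*.

The number of leaves of depth $1$ is Poisson with mean $K''$. The groups of depth $j$ have expected total weight $O(n\psi^j)$, so the expected number of deep leaves is $O(\psi K'')$. Writing $k$ for the number of leaves, we obtain
$$k=(1+o_P(1))K'',\qquad\text{and the proportion of deep leaves is }O_P(\psi).\tag{9}$$

Place an independent Poisson($\lambda$) number of *tokens* on each leaf. There are at least $n$ tokens w.h.p. Order them uniformly at random and take the first $n$ as the nodes. Given the tree and the number of tokens, the leaves of these nodes are i.i.d. uniform. A *family* is the set of tokens at or below a vertex of depth $1$.

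### B.2 The sample hardly depends on $\lambda$

Let $\mathcal A$ be a commutative unital Banach algebra. Let $X\in\mathcal A$ satisfy $\|X\|\le2$, and let $I_1,\dots,I_{L+1}$ be linear contractions of $\mathcal A$. For $j=J-1,\dots,0$, define
$$G_j(u,v)=I_v\Big[\frac{e^{\lambda X}-1}\lambda+\sum_{t'=(x',u',v')}(u\beta-\beta_{t'})\big(e^{x'\theta G_{j+1}(u',v')}-1\big)\Big],\tag{10}$$
where the sum is omitted for $j=J-1$. Put
$$\mathrm{err}(X)=\max_{r\le L}\Big\|\sum_vc_v(I_vX)^r-X^r\Big\|.$$

**Lemma 7.** *We have $\|G_j(u,v)\|\le3$. There is an element $\widetilde G$, not depending on $\lambda$, such that*
$$\|G_0(1,1)-\widetilde G\|\lesssim\psi^J+\theta^L+\mathrm{err}(X).$$

The lemma is proved in B.5. We use it as follows.

Each non-root vertex will carry a *record* of its tokens. Records form a countable commutative monoid under union, so their laws belong to an $\ell^1$ convolution algebra. Its unit $1$ is the point mass at the empty record.

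The law of the record of one token will be $X+1$. The map $I_v$, with $I_v1=1$, will describe the passage of a record up an edge of length $v$. The record of a leaf is the union of those of its tokens. The record of a group is the union of those passed up by its children.

By the compound Poisson formula, the record of a leaf has law $e^{\lambda X}$. By induction, that of a group of type $(x,u,v)$ at depth $j$ has law $e^{x\theta G_j(u,v)}$. The nonempty records passed up to the root, one per nonempty family, form a Poisson process $\mathcal R$. Its intensity is the restriction of $2nG_0(1,1)$ to nonempty records.

The total variation distance between two Poisson processes is at most the $\ell^1$ distance between their intensities. By Lemma 7, the two laws of $\mathcal R$ are therefore at distance
$$O\big(n\psi^J+n\theta^L+n\,\mathrm{err}(X)\big)=o(1)+O(n\,\mathrm{err}(X)).$$

In each case, it remains to define the graphon and the records, and to check three properties:

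1. The graphon belongs w.h.p. to $\mathcal C(k,\eta,\Delta)$.
2. $\mathrm{err}(X)=o(1/n)$.
3. Outside an event of vanishing probability, $A$ can be simulated from $\mathcal R$ by a rule not depending on $\lambda$.

### B.3 Case (a)

*The graphon.* Let $s=\min(1/J,3\Delta^2)$. Then $s\ge2\Delta^2(1+c)$ for a constant $c>0$. Given $U_1,U_2,\ldots\in[0,1]$, define $M_0=0$ and
$$M_j=\begin{cases}\sqrt{js}&\text{if }U_j\le\frac12\big(1+M_{j-1}/\sqrt{js}\big),\\-\sqrt{js}&\text{otherwise.}\end{cases}$$
For independent uniform inputs, this is a martingale with $M_j^2=js\le1$ for $j\le J$.

Draw an independent uniform variable $U_{\{g,g'\}}$ for each unordered pair of vertices of equal depth, allowing $g=g'$. These variables are part of the random graphon.

A latent point is a pair $(a,\xi)$. Here $a$ is a uniform leaf, and the *label* $\xi$ consists of independent uniform variables $\xi(g)$, one per vertex $g$. The cluster of $(a,\xi)$ is $a$. Write $a_j$ for the ancestor of $a$ at depth $j$, a leaf being its own ancestor. For leaves $a,b$ of depths $d\ge d'$, define
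$$W\big((a,\xi),(b,\xi')\big)=\frac{1+M_d}2,\qquad U_j=\begin{cases}U_{\{a_j,b_j\}}&j\le d',\\ \xi'(a_j)&d'<j\le d,\end{cases}$$
and extend $W$ by symmetry.

*Diameter.* The label of a point matters only against a strictly deeper leaf. By (9), all squared diameters are therefore $O_P(Js\psi)=O_P(\Delta^2\psi)$. They vanish if $J=1$. Otherwise (a) gives $\Delta^2\psi\le2n^{-\gamma/2}\eta^2$. So the diameters are at most $\eta$ w.h.p.

*Separation.* Take two points with leaves $a\ne a'$, of depths $d,d'$, whose last common ancestor has depth $d_0<\min(d,d')$. Let $M,M'$ be their values of $2W-1$ against $(b,\xi')$, where $b$ is a leaf of depth $1$. Integrate over $\xi'$.

If $d_0\ge1$, the martingale property gives
$$\mathbb E(M-M')^2=(d+d'-2d_0)s\ge2s.$$
If $d_0=0$, it gives $(d+d')s-2M_1M_1'$. As $b$ varies outside $\{a_1,a_1'\}$, the quantities $M_1M_1'/s$ are independent fair signs. By Hoeffding's inequality and a union bound over at most $k^2$ pairs, their averages are simultaneously $o(1)$ w.h.p.

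With (9), all squared distances between clusters are w.h.p. at least $(1-o(1))s/2\ge\Delta^2$. Property 1 follows.

*Records.* A record is a finite set with a sequence of successively finer partitions, eventually discrete, considered up to isomorphism. The operation is disjoint union. One token has the one-point record. Each $I_v$ inserts the one-block partition at the start of the sequence. Since this fixes the one-point record, $I_vX=X$. By (8), $\mathrm{err}(X)=0$.

The process $\mathcal R$ gives, up to relabeling of the tokens, the partitions $\mathcal P_1,\dots,\mathcal P_J$ in which two distinct tokens share a block of $\mathcal P_j$ exactly when they have a common ancestor of depth $j$.

*Simulation.* Condition on the tree and on the leaves of the $n$ nodes. For each pair of nodes, complete its inputs $U_1,\dots,U_d$ with fresh uniform variables up to time $J$. By the martingale property, using the edge probabilities $(1+M_J)/2$ does not change the law of $A$.

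The $j$-th input of a pair is now one of the following:

- $U_{\{g,g'\}}$, if the nodes have ancestors $g,g'$ at depth $j$;
- the coordinate $g$ of the label of one node, if only the other node has an ancestor $g$ at depth $j$;
- a fresh variable, if neither has one.

A node with no ancestor at depth $j$ is a singleton of $\mathcal P_j$. In all three cases, there is therefore exactly one independent uniform variable for each $j$ and each unordered pair of blocks of $\mathcal P_j$. The conditional law of $A$ depends only on these partitions, which proves Property 3. ∎

### B.4 Case (b)

*The graphon.* Let $\delta=8\Delta$, so that $J\delta\sqrt{L+1}\le1/4$ for large $n$. Consider the branching random walk that starts from $0$ at the root and makes an independent fair step $\pm\delta\sqrt v$ along each edge of length $v$. Take an independent copy $Z^g$ for each vertex $g$ of depth $1$. On the set of leaves, with the uniform measure, define the SBM
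$$W(a,b)=\frac12+\frac14\big(Z^{b_1}_a+Z^{a_1}_b\big),$$
where $a_1,b_1$ are the ancestors of depth $1$.

*Separation.* Fix $a\ne a'$, and let $b\notin\{a,a'\}$ range over the leaves of depth $1$. Condition on all steps except the last steps of the $Z^b_a$. Each difference $4(W(a,b)-W(a',b))$ is then a constant plus its own independent fair step of size at least $\delta$. So its absolute value is at least $\delta$ with probability at least $1/2$.

By (9), Hoeffding's inequality and a union bound, w.h.p. this happens for at least $k/4$ leaves $b$, for every pair $a\neq a'$. Hence $r_W^2(a,a')\ge\delta^2/64=\Delta^2$, which is Property 1.

*Family sizes.* Let $F=\lfloor n\psi\log n\rfloor$ and $B=\lceil2\log n\rceil$. The expected number of families with at least two tokens is $O(n\psi)$. Indeed, leaves of depth $1$ contribute at most $K''\lambda^2/2=n\lambda$, and deep leaves carry $O(n\psi)$ tokens in expectation. So w.h.p. there are at most $F$ such families.

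Next, take $\mathcal A=\mathbb R$, $X=1$ and $I_v=\mathrm{id}$ in (10). The recursion then computes generating functions at the point $2$, and Lemma 7 gives
$$\mathbb E\sum_{\text{families}}(2^{\text{size}}-1)=2nG_0(1,1)\le6n.$$
So w.h.p. all families have at most $B$ tokens.

*Records.* Introduce $F$ *columns* with $B$ *slots* each, and $n$ columns with one slot each. A *state* is a vector $z\in[-3/4,3/4]^{F+n}$ indexed by columns. The root has state $0$. Along an edge of length $v$, each coordinate with $|z_\ell|\le1/2$ makes an independent fair step $\pm\delta\sqrt v$, and the other coordinates do not move. The latter case never occurs in the tree, so the coordinates are independent copies of the branching random walk.

A token on a leaf of state $z$ receives a *row* of independent signs, one per slot, with mean $z_\ell$ in column $\ell$. A record is a finite multiset of rows.

Laws of records now depend on the state. We therefore let $\mathcal A$ be the algebra of bounded functions from states to $\ell^1$, with pointwise convolution and the supremum norm. The map $I_v$ averages over one step of length $v$. The discussion in B.2 holds conditionally on the state, and the intensity of $\mathcal R$ is evaluated at $z=0$. Property 2 is the next lemma, proved in B.5.

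**Lemma 8.** *Under (b), these records satisfy $\mathrm{err}(X)=o(1/n)$.*

*Simulation.* From $\mathcal R$, select the $n$ nodes as in B.1. Give each of their families its own column, using a column with $B$ slots when the family contains several nodes. Give each node its own slot in that column. This is possible w.h.p., by a rule depending only on the partition of the nodes into families.

For each pair $\{i,j\}$, toss a fair coin. According to the result, read either the row of $i$ at the slot of $j$, or the row of $j$ at the slot of $i$. Put an edge if the sign read is positive.

Distinct pairs use distinct signs. Given the walks, the edges are thus independent with probabilities $W(a,b)$, where the walk of the column given to a family $g$ plays the role of $Z^g$. This proves Property 3. ∎

### B.5 Proofs of the technical lemmas

**Proof of Lemma 7.** Put $Y_{J-1}=0$ and define, by downward recursion,
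$$\widetilde G_j(u,v)=I_v(X+uY_j),\qquad Y_j=\beta\sum_{(x,u,v)}\big(e^{x\theta\widetilde G_{j+1}(u,v)}-1\big)\quad(j<J-1).$$
These elements do not depend on $\lambda$. By induction, $G_j$ and $\widetilde G_j$ have norms at most $2+O(\lambda+\psi)\le3$.

Let $E_j=\max_{u,v}\|G_j(u,v)-\widetilde G_j(u,v)\|$, so that $E_{J-1}\lesssim\lambda$. Fix $j<J-1$. For $t=(x,u,v)$, write $N_t=e^{x\theta G_{j+1}(u,v)}-1$, and define $\widetilde N_t$ likewise. Then
$$G_j(u,v)-\widetilde G_j(u,v)=I_v\Big[\frac{e^{\lambda X}-1}\lambda-X-\sum_{t'}\beta_{t'}\widetilde N_{t'}\Big]+I_v\sum_{t'}(u\beta-\beta_{t'})(N_{t'}-\widetilde N_{t'}).\tag{11}$$
The last term has norm $O(\beta\theta E_{j+1})=O(\psi E_{j+1})$.

For $\|Z\|\le3$, the choice of $q_{r,x}$ gives
$$\sum_xq_{r,x}(e^{x\theta Z}-1)=\frac{\theta^rZ^r}{r!}+O(\theta^{L+1}).$$
Consequently,
$$\sum_t\beta_t\widetilde N_t=\sum_{r=2}^L\frac{\lambda^{r-1}}{r!}\sum_{u,v}c_uc_v\,(I_vX+uI_vY_{j+1})^r+O(\lambda\theta^{L-1}).$$
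Apply (8) in the variable $u$. The inner sum equals $\sum_vc_v(I_vX)^r$, which is within $\mathrm{err}(X)$ of $X^r$. On the other hand,
$$\frac{e^{\lambda X}-1}\lambda-X=\sum_{r=2}^L\frac{\lambda^{r-1}}{r!}X^r+O(\lambda^L).$$
Thus (11) yields $E_j\lesssim\psi E_{j+1}+\lambda(\theta^{L-1}+\mathrm{err}(X))$. Iterating, and using $\lambda\le\min(\psi,\theta)$, proves the lemma with $\widetilde G=\widetilde G_0(1,1)$. ∎

**Proof of Lemma 8.** Fix a state $z$. Let $Q_v$ be the law of one row after a step of length $v$ from $z$, and let $Q_0$ be its law with no step. At $z$, we have $I_vX=Q_v-1$ and $X=Q_0-1$. Passing from ordered rows to multisets contracts the $\ell^1$ norm. By the binomial formula, it therefore suffices to show that
$$\Big\|\sum_vc_vQ_v^{\otimes l}-Q_0^{\otimes l}\Big\|_1=o(1/n)$$
for $l\le L$, uniformly in $z$.

To a sign $y$ in a column $\ell$ with $|z_\ell|\le1/2$, associate $\chi=y/(1+z_\ell y)$. Under $Q_0^{\otimes l}$, these variables are independent and centered, with variance $1/(1-z_\ell^2)\le2$.

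The density $f_v$ of $Q_v^{\otimes l}$ with respect to $Q_0^{\otimes l}$ has one factor for each row and each such column. This factor is
$$\frac12\sum_\pm\prod_{i}\big(1\pm\delta\sqrt v\,\chi_i\big)=\sum_{|T|\text{ even}}(v\delta^2)^{|T|/2}\prod_{i\in T}\chi_i,$$
where $i$ ranges over the slots of the column and $T$ over sets of these slots. Columns with one slot contribute $1$.

Hence $f_v=\sum_{r\ge0}v^r\phi_r$ is a polynomial in $v$, with $\phi_0=1$. Each $\phi_r$ is a combination of products of $2r$ distinct variables $\chi_i$, so the $\phi_r$ are orthogonal.

Evaluate this polynomial at $\varrho=n^{\gamma/5}$. Condition (b) gives $F\delta^4\lesssim n^{-\gamma/2}\log n$, and so
$$\sum_r\varrho^{2r}\,\mathbb E\phi_r^2=\mathbb Ef_\varrho^2\le\cosh(2B\varrho\delta^2)^{LF}\le\exp(2LFB^2\varrho^2\delta^4)=O(1).$$
Thus $\mathbb E|\phi_r|\lesssim\varrho^{-r}$. By (8), the terms of degree $1\le r\le L$ cancel in $\sum_vc_vf_v$. We conclude that
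$$\mathbb E\Big|\sum_vc_vf_v-1\Big|\lesssim\sum_{r>L}\Big(\frac{L+1}\varrho\Big)^r\lesssim\varrho^{-L-1}=o(1/n).\qquad∎$$
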